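# Bottling the Context: Width Bounds for Distilling Prompts into Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

A prompt changes the function that a Transformer computes, and context distillation tries to obtain the same change from weights alone. For softmax attention, the known exact conversions produce different weights for each query, and the necessary size of a query-independent conversion has been unknown. We determine this size for one-hidden-layer networks, the form taken by MLP sublayers and adapters. If queries are normalized and logits are bounded by $\rho$, attention over any prompt is reproduced to root-mean-square error $\varepsilon$ by $e^{O(\rho^2)}/\varepsilon^2$ ReLU units. The bound is independent of the prompt length, the dimension and the query distribution. The factor $e^{\Theta(\rho^2)}$ is optimal already for one head, and the exponent $2$ of $1/\varepsilon$ is optimal for multi-head layers. Even constant error requires $\exp(\rho^{2-o(1)})$ units, for arbitrary activations and unbounded weights. Consequently, for every $\delta>0$, some prompts of polynomial length cannot be absorbed into the MLP of a $d$-dimensional block unless its width is at least $\exp(d^{1-\delta})$.

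## 1 Introduction

Large language models adapt to instructions, documents and examples placed in their context. This adaptation is paid for at every use, since the prompt must be stored and read again for each new token. Context distillation [ABC+21, SKZ22] aims to pay once, by moving the effect of the prompt into weights.

Several results explain why this might be possible. For linearized attention, a prompt converts exactly into additional parameters [CHJ+24]. Softmax attention equals the prediction of a kernel model after one gradient step, with a step size that depends on the query [RL24]. Dherin et al. [DMM+25] showed that a prompt acts on a Transformer block as a rank-one update of its MLP, again a different update for each query. They suggested that no fixed update is exact, and posed the development of static approximations as a further direction. Such approximations have since been fitted by least squares and tested empirically [MDM+25]. (Appendix A reviews further literature.)

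The quantitative question has remained open: *how many neurons does one fixed set of weights need in order to stand in for a prompt?* Universal approximation gives a finite answer, but its generic bounds are exponential in the dimension. The obstacle is the softmax normalizer. Attention is a quotient of two shallow networks, and a shallow network cannot divide.

We make two contributions. First, we show that the quotient is itself a mixture of plane waves of total mass $e^{O(\rho^2)}$, where $\rho$ bounds the logits. The proof moves a Fourier integral onto a curved complex contour that follows the attention weights. It gives width $e^{O(\rho^2)}/\varepsilon^2$ for every prompt in every dimension, and a distillation algorithm that loses only logarithmic factors in $1/\varepsilon$. Second, we prove that neither $\rho^2$ nor the exponent of $1/\varepsilon$ can be lowered. The same argument shows that a static patch to a block's MLP can require nearly exponential width, even for constant accuracy.

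## 2 Preliminary

### 2.1 Prompt Distillation: Definitions and Setup

Throughout, $\rho\ge1$ and $0<\varepsilon\le1$. Vector norms are Euclidean, $\|\cdot\|_*$ is the nuclear norm, and $C$ is an absolute constant.

**Prompt and Query Tokens.** A query is a point $x$ of the unit sphere $\mathbb S\subset\mathbb R^d$, as after RMS normalization. We absorb the query matrix and the temperature into the keys, and the output matrix into the values. A *head of radius $\rho$* over a prompt of length $N$ is then a list of pairs $(k_j,v_j)\in\mathbb R^d\times\mathbb R^{d_v}$ with $\|k_j\|\le\rho$ and $\|v_j\|\le1$. Its normalizer, attention weights and read-out are
$$
Z(x)=\frac1N\sum_{j=1}^Ne^{k_j\cdot x},\qquad p_j(x)=\frac{e^{k_j\cdot x}}{NZ(x)},\qquad F(x)=\sum_{j=1}^Np_j(x)v_j .
$$
We also write $\Sigma(x)=\sum_jp_j(x)k_jk_j^\top$.

A multi-head layer adds the read-outs of its heads. We measure errors relative to the sum of the heads' largest value norms, so that a layer is a convex combination of read-outs. Let $\mathcal A_\rho$ be the class of all such finite combinations of heads of radius $\rho$, in all dimensions. Each member is realized by an actual layer after enlarging $d$: repeat the lists to a common length and give each prompt token its own coordinate.

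**Distillation Width.** A ReLU network of width $m\ge1$ is a map
$$
g(x)=a_0+\sum_{l=1}^ma_l\,(w_l\cdot x-b_l)_+,\qquad a_l\in\mathbb R^{d_v}.
$$
For a distribution $\mathcal D$ on $\mathbb S$, put $\|f\|_{\mathcal D}^2=\mathbb E_{x\sim\mathcal D}\|f(x)\|^2$. The *distillation width* $m(\rho,\varepsilon)$ is the least $m$ such that, for every $F\in\mathcal A_\rho$ and every $\mathcal D$, some ReLU network $g$ of width $m$ satisfies $\|g-F\|_{\mathcal D}\le\varepsilon$.

### 2.2 Connection Between Prompts and Weights

In a causal Transformer, the keys and values of the prompt do not depend on later tokens. Each head therefore sees the prompt only through the two fixed functions $F$ and $\log Z$. This splitting is standard [HZM+22], and we record its stability.

**Lemma 2.1 (A Prompt as One Virtual Token).** *Let a head attend to the prompt and to any nonempty list of further pairs $(k'_j,v'_j)$ with $\|v'_j\|\le1$. Replace the prompt by one token with value $\hat F(x)$ and logit $\hat\ell(x)+\log N$. The output changes by at most $\|\hat F(x)-F(x)\|+\frac12|\hat\ell(x)-\log Z(x)|$.*

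*Proof.* The output is $\alpha F+(1-\alpha)F'$. Here $F'$ is the read-out of the further pairs, and $\alpha$ is the logistic function of $\log(NZ)-\log\sum_je^{k'_j\cdot x}$. The change equals $\hat\alpha(\hat F-F)+(\hat\alpha-\alpha)(F-F')$. The logistic function is $\frac14$-Lipschitz, and $\|F-F'\|\le2$. ∎

Thus an adapter computing $F$ and $\log Z$ replaces the prompt at a head in any layer, for continuations of any length. Our upper bounds on width cover both functions.

## 3 Softmax Attention and Shallow Networks

We first represent attention exactly as a mixture of plane waves. We then sample from this mixture to obtain a finite network, and finally show how to learn its output weights.

### 3.1 Attention as a Mixture of Plane Waves

The read-out has complex poles. Near a real point $\xi$, however, they obstruct only the few directions in which $\Sigma(\xi)$ is large. The next lemma constructs an imaginary displacement that stays short in those directions and varies slowly with $\xi$.

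**Lemma 3.1 (Adapted Contour).** *Suppose all keys have norm at most $\frac14$, and fix $\omega\in\mathbb R^d$. There is a smooth map $h:\mathbb R^d\to\mathbb R^d$ such that $q:=h(\xi)^\top\Sigma(\xi)h(\xi)<1$ for all $\xi$ and, with $\lambda:=1/(1-q)$:*

**(i)** $\|h\|\le\|\omega\|$ *and* $1\le\lambda\le1+\|\omega\|^2$;

**(ii)** $\frac12\|h\|^2-\omega\cdot h=-\frac12\,\omega^\top(I+\lambda\Sigma)^{-1}\omega-\frac{\lambda-1}2$;

**(iii)** *the Jacobian satisfies* $\|Dh\|_*\le\lambda/4$.

*Proof.* See Appendix B. ∎

**Theorem 3.1 (Dimension-Free Fourier Representation).** *Let $f$ be a member of $\mathcal A_\rho$, or the function $\log Z$ of a head of radius $\rho$. There are a probability measure $\nu$ on $\mathbb R^d$ and complex coefficient vectors $c(w)$ such that*
$$
f(x)=\mathbb E_{w\sim\nu}\bigl[c(w)e^{-\mathrm iw\cdot x}\bigr]\quad\text{for all }x\in\mathbb S,\qquad\|c(w)\|\le7e^{8\rho^2}. \tag{1}
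$$
*For all $x\in\mathbb S$ and $s\ge0$,*
$$
\mathbb E(w\cdot x)^2\le21\rho^2,\qquad\mathbb P(|w\cdot x|>s)\le4e^{-s/(4\rho)}. \tag{2}
$$
*For $f\in\mathcal A_\rho$, one samples $\nu$ as follows. Choose a head according to the convex weights. Independently draw $\zeta\sim\mathcal N(0,I/(16\rho^2))$ and an exponential variable $t$ of mean $5$. Output*
$$
w\sim\mathcal N\bigl(0,\;16\rho^2I+t\,\Sigma(\zeta)\bigr). \tag{3}
$$

*Proof.* Mixing the measures $\nu$ handles convex combinations, so we treat one head. In Steps 1–3 we assume that the keys have norm at most $\frac14$. Step 4 removes this assumption.

*Step 1: A region without poles.* Let $\Omega=\{\xi+\mathrm iy:y^\top\Sigma(\xi)y<1\}$, an open subset of $\mathbb C^d$. On $\Omega$, the ratio
$$
\frac{Z(\xi+\mathrm iy)}{Z(\xi)}=\sum_jp_j(\xi)e^{\mathrm ik_j\cdot y}
$$
has modulus at most $1$ and real part at least $1-\frac12y^\top\Sigma(\xi)y>\frac12$. Hence $F$ and the principal branch of $\log Z$ are holomorphic on $\Omega$. Moreover $\|f(\xi+\mathrm iy)\|\le M(\xi)$, where
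$$
M(\xi)=2\ \text{ for }f=F,\qquad M(\xi)=2+|\log Z(\xi)|\ \text{ for }f=\log Z .
$$
If $k_0$ is the average key, Jensen's inequality gives $k_0\cdot\xi\le\log Z(\xi)\le Z(\xi)$. So in both cases, for $\xi\sim\mathcal N(0,I)$,
$$
\mathbb EM(\xi)\le2+\tfrac14+e^{1/32}\le3.3 .
$$

*Step 2: Deform the contour.* Put $G(\xi)=e^{-\|\xi\|^2/2}f(\xi)$ and $\hat G(\omega)=(2\pi)^{-d}\int G(\xi)e^{\mathrm i\omega\cdot\xi}d\xi$. Fix $\omega$, take $h$ from Lemma 3.1, and let
$$
\Phi(z)=f(z)\exp(-z\cdot z/2+\mathrm i\omega\cdot z),
$$
with the bilinear dot product. The form $\Phi\,dz_1\wedge\dots\wedge dz_d$ is closed on $\Omega$. The homotopy $(s,\xi)\mapsto\xi+\mathrm ish(\xi)$, $0\le s\le1$, stays in $\Omega$.

Apply Stokes' theorem to the pulled-back form on $[0,1]\times\{\|\xi\|\le r\}$. By (i) and (iii), the derivatives of the homotopy are bounded uniformly in $(s,\xi)$. On the lateral boundary, $\|\Phi\|\le(2+r)e^{-r^2/2+2\|\omega\|^2}$, so its contribution vanishes as $r\to\infty$. Therefore
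$$
\hat G(\omega)=(2\pi)^{-d}\int\Phi\bigl(\xi+\mathrm ih(\xi)\bigr)\det\bigl(I+\mathrm iDh(\xi)\bigr)\,d\xi .
$$
The exponential in $\Phi$ has modulus $\exp(-\frac12\|\xi\|^2+\frac12\|h\|^2-\omega\cdot h)$. Also $|\det(I+\mathrm iDh)|\le e^{\|Dh\|_*}\le e^{\lambda/4}$. Using (ii),
$$
\|\hat G(\omega)\|\le\frac{\sqrt e}{(2\pi)^d}\int M(\xi)\,e^{-\|\xi\|^2/2}\,e^{-\lambda/4}\,\varphi_\xi(\lambda)\,d\xi,\qquad
\varphi_\xi(t):=e^{-\frac12\omega^\top(I+t\Sigma(\xi))^{-1}\omega}.
$$

*Step 3: Dominate by a Gaussian mixture.* The function $\varphi_\xi$ is nonnegative and nondecreasing, so
$$
e^{-\lambda/4}\varphi_\xi(\lambda)\le\frac14\int_0^\infty e^{-t/4}\varphi_\xi(t)\,dt .
$$
Write $\gamma_V$ for the density of $\mathcal N(0,V)$. Since $\operatorname{tr}\Sigma(\xi)\le\frac1{16}$, we have $\det(I+t\Sigma(\xi))^{1/2}\le e^{t/32}$. Hence $\varphi_\xi(t)\le(2\pi)^{d/2}e^{t/32}\gamma_{I+t\Sigma(\xi)}(\omega)$. As $\frac14-\frac1{32}\ge\frac15$,
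$$
\|\hat G(\omega)\|\le\frac{5\sqrt e}4\;\mathbb E_{\xi,t}\bigl[M(\xi)\,\gamma_{I+t\Sigma(\xi)}(\omega)\bigr],
$$
where $\xi\sim\mathcal N(0,I)$ and $t$ is an independent exponential variable of mean $5$.

Let $\nu_0$ be the probability density proportional to the right side. It is a mixture of the densities $\gamma_{I+t\Sigma(\xi)}$, with the law of $\xi$ reweighted by $M$ and the law of $t$ unchanged. Since $3.3\cdot5\sqrt e/4<7$, we have $\|\hat G\|\le7\nu_0$ pointwise.

*Step 4: Rescale.* For a head of radius $\rho$, apply Steps 1–3 to the keys $k_j/R$, where $R=4\rho$. The resulting $G$ is continuous and integrable, and $\hat G$ is integrable. For $x\in\mathbb S$, Fourier inversion gives
$$
f(x)=e^{R^2/2}G(Rx)=e^{8\rho^2}\int\hat G(\omega)e^{-\mathrm iR\omega\cdot x}d\omega .
$$
This is (1), with $w=R\omega$, $\omega\sim\nu_0$ and $c(w)=e^{8\rho^2}\hat G(\omega)/\nu_0(\omega)$. When $f=F$, the weight $M$ is constant and $w$ has the law (3).

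Given $(\xi,t)$, the variable $w\cdot x$ is centered Gaussian with variance at most $\rho^2(16+t)$. This yields the first part of (2). It also yields $\mathbb Ee^{\pm w\cdot x/(4\rho)}\le\mathbb Ee^{(16+t)/32}\le2$, and Markov's inequality gives the second part. ∎

### 3.2 Width Bound for Prompt Distillation

**Theorem 3.2 (Every Prompt Fits in a Shallow Network).** *Let $f$ be as in Theorem 3.1.*

**(i)** *For every $\mathcal D$, some ReLU network $g$ of width at most $10^4\rho^2e^{16\rho^2}/\varepsilon^2$ satisfies $\|g-f\|_{\mathcal D}\le\varepsilon$. In particular,*
$$
m(\rho,\varepsilon)\le10^4\rho^2e^{16\rho^2}/\varepsilon^2 .
$$

**(ii)** *Some ReLU network $g$ of width at most $e^{C\rho^2}d\,\varepsilon^{-2}\log^2(2/\varepsilon)$ satisfies $\|g(x)-f(x)\|\le\varepsilon$ for all $x\in\mathbb S$.*

*Sketch of proof.* A plane wave is an integral of shifted hat functions, each made of three ReLUs. We sample hats from (1), as in Maurey's argument [Bar93]. By (2), the variance is controlled by $w\cdot x$ rather than $\|w\|$, so the dimension does not enter (i). Part (ii) adds a Rademacher bound over the sphere. Appendix C gives the complete proof. ∎

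### 3.3 Learning the Distilled Weights

We use a student $W\phi(x)$ trained from $W=0$ on the squared distillation loss, as in [LLL25]. Our features come from (3), and our teacher is the normalized read-out.

**Theorem 3.3 (Distillation by Gradient Descent).** *There is $J\le e^{C\rho^2}\varepsilon^{-2}\log^2(2/\varepsilon)$ with the following property. Let $F\in\mathcal A_\rho$ and let $\mathcal D$ be arbitrary. Draw $J$ hat features with directions from (3) and uniformly distributed biases. One pass of averaged stochastic gradient descent over $J$ queries from $\mathcal D$, labeled by $F$, returns a ReLU network $g$ of width $3J$ with $\mathbb E\|g-F\|_{\mathcal D}^2\le\varepsilon^2$.*

*Sketch of proof.* The sampled network of Theorem 3.2(ii) is a student of bounded Frobenius norm, and online least squares competes with it. Appendix D gives the algorithm and the complete proof. ∎

**Discussion.** The hidden weights in (3) need no training and do not depend on $\mathcal D$. Each is Gaussian noise plus a random combination of the keys attended to by a random probe $\zeta$. For a single head, drawing one takes $O(Nd)$ operations. The prompt length thus affects the cost of building the network, but not its width or the number of training queries.

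## 4 The Impact of Logit Radius and Accuracy on the Width

Theorem 3.2 leaves two questions: whether the exponent must grow like $\rho^2$, and whether the rate $\varepsilon^{-2}$ can be improved.

For the first question we allow a larger class of students. A *unit* is any function $\sigma(w\cdot x,w'\cdot x)$, where $\sigma:\mathbb R^2\to\mathbb R$ is Borel and bounded on bounded sets. Each unit may have its own $\sigma$, and no weights are restricted. This covers the usual activations and gated units such as SwiGLU.

For $a,b\in\mathbb Z_4^n$, define a query and a bit string by
$$
x(a,b)=\frac{(e_{a_1},\dots,e_{a_n},e_{b_1},\dots,e_{b_n})}{\sqrt{2n}}\in\mathbb R^{8n},\qquad z_i(a,b)=\mathbf 1\bigl[a_i+b_i\in\{2,3\}\bigr],
$$
where $e_0,\dots,e_3$ is the standard basis of $\mathbb R^4$.

**Lemma 4.1 (From Degree to Width).** *Let $F$ be the read-out of a head of radius $\rho$ with values in $[0,1]$, and suppose $F(x(a,b))=f(z(a,b))$. Suppose every polynomial of degree less than $r$ differs from $f$ by at least $\gamma\in(0,1]$ somewhere on $\{0,1\}^n$. Then there is a distribution $\mathcal D$ such that any sum $g$ of $m$ units with $\|g-F\|_{\mathcal D}\le\gamma/4$ has*
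$$
m\ge\frac{\gamma^6\,2^r}{Cn^2\rho^4}.
$$

*Proof.* See Appendix E. ∎

**Lemma 4.2 (Prompts from Formulas).** *Let $\mathcal T$ be a set of conjunctions, each of exactly $s$ literals on distinct variables among $z_1,\dots,z_n$. Let $t\ge2$ and $L\ge1$ be integers, and put $\beta=(8+4t)/t^2$. There is a head of radius $2\sqrt{sn}\log(1+t)$, with values in $\{0,1\}$, such that*
$$
F(x(a,b))=\frac{Y(z(a,b))}{Y(z(a,b))+Lt^{-2s}},\qquad Y(z)=\sum_{T\in\mathcal T}\prod_{\ell\in T}\bigl(\beta+\ell(z)\bigr).
$$
*It has $8^s|\mathcal T|+L$ tokens, of which $L$ have zero key and zero value.*

*Proof.* See Appendix F. ∎

**Theorem 4.1 (Lower Bound at Constant Accuracy).** *Fix $\delta\in(0,1)$. For all large $\rho$, there are a scalar head $F$ of radius $\rho$, with dimension at most $\rho^2$ and prompt length $\rho^{O_\delta(1)}$, and a distribution $\mathcal D$ with the following property. Any sum $g$ of $m$ units with $\|g-F\|_{\mathcal D}\le\frac1{20}$ has $m\ge\exp(\rho^{2-\delta})$.*

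*Proof.* Let $\deg_{1/3}(f)$ be the least degree of a polynomial within $\frac13$ of $f$ on $\{0,1\}^n$. Sherstov [She22, Theorem 1.1] proved that, for each constant $\eta>0$ and each $n$, some DNF formula $f_0$ of width $s=O_\eta(1)$ has $\deg_{1/3}(f_0)=\Omega(n^{1-\eta})$. Take $\eta=\delta/3$.

*Step 1: Build the prompt.* By splitting terms, we may assume that each has exactly $s$ literals. There are then at most $(2n)^s$ terms. Apply Lemma 4.2 with $t=10800(4n)^s$ and $L=t^{2s}/30$. Then $\beta\le12/t$, and $F=Y/(Y+\frac1{30})$ on the queries $x(a,b)$.

If $f_0(z)=1$, then $Y\ge1$. Otherwise $Y\le(2n)^s2^s\beta\le\frac1{900}$. In both cases $|F-f_0|\le\frac1{30}$.

*Step 2: Apply the degree bound.* Lemma 4.1 now applies with $r=\deg_{1/3}(f_0)$ and $\gamma=\frac13-\frac1{30}=\frac3{10}$, and $\gamma/4>\frac1{20}$. The head has radius $O_\delta(\sqrt n\log n)$, dimension $8n$ and length $n^{O_\delta(1)}$. Choose $n=\lfloor\rho^2/\log^3\rho\rfloor$. For large $\rho$ the radius is at most $\rho$, and $m\ge\exp(\Omega(n^{1-\delta/3}))\ge\exp(\rho^{2-\delta})$. ∎

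This settles the question of static MLP patches. Consider a block that maps the last token $x$ to $u+\mathrm{MLP}(u/\|u\|)$. Here $u$ is $x$ plus its attention output over the prompt and itself, and the MLP has one hidden layer.

**Corollary 1 (No Small Static Patch).** *Fix $\delta\in(0,1)$. For infinitely many $d$, there are a single-head block of dimension $d$, a prompt of $d^{O_\delta(1)}$ unit tokens, and a distribution of unit queries with the following property. If the MLP is replaced so that the block without the prompt matches the original prompted block to root-mean-square error $\frac1{20}$, then the new MLP has width at least $\exp(d^{1-\delta})$.*

*Proof.* Take the head of Theorem 4.1 for a large integer $\rho$. Pad its dimension to $\rho^2$ and put $d=2\rho^2+2$. Embed a query $y$ as $(y,0,0,0)$. Embed a pair $(k,v)$ as $(0,k/(2\rho),v/2,*)$, where the last entry makes the norm one.

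Let the logit be $2\rho$ times the inner product of the query's first component with the attended token's second component. Let the value map double the third component and erase the others. The query token has zero key and zero value, so it serves as one of the $L$ null tokens. Take any original MLP that does not write to the third component.

With the prompt, the third component of the output is $F(y)$. Without it, $u=(y,0,0,0)$, so an MLP of width $m$ makes that component a sum of $m$ units in $y$. Theorem 4.1 gives $m\ge\exp(\rho^{2-\delta})\ge\exp(d^{1-\delta})$. ∎

When all accuracies are considered, the loss of $\delta$ in the exponent disappears.

**Theorem 4.2 (Sharp Dependence on the Radius).** *For every $p>0$ there is $c_p>0$ such that, for all large $\rho$,*
$$
\sup_{0<\varepsilon\le1}\varepsilon^p\,m(\rho,\varepsilon)\ge e^{c_p\rho^2}.
$$
*This holds already for one head with $O(\rho^2)$ tokens, and against sums of arbitrary units.*

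*Sketch of proof.* Lemma 4.2 with $s=1$ encodes $1/(\eta^2n+\sum_iz_i)$ at radius $O_\eta(\sqrt n)$. Polynomials of degree $\eta n$ approximate this function no better than $e^{-O(\eta^2n)}$. For small $\eta$, the factor $2^{\eta n}$ in Lemma 4.1 outweighs any fixed power of this error. Appendix G gives the complete proof. ∎

**Theorem 4.3 (Sharp Dependence on the Accuracy).** *For every $\rho\ge1$,*
$$
\liminf_{\varepsilon\to0}\frac{\log m(\rho,\varepsilon)}{\log(1/\varepsilon)}\ge\frac{2\rho}{\rho+8}.
$$
*Hence no bound $m(\rho,\varepsilon)\le K(\rho)\varepsilon^{-p}$ with a fixed $p<2$ holds for all $\rho$ and $\varepsilon$.*

*Sketch of proof.* Multi-head layers approximate every sign function on the $n$-cube, scaled by about $2^{-n/2}e^{-\pi^2n/(4\rho)}$. Counting shows that some of these functions need nearly $2^n$ ReLUs. Appendix H gives the complete proof. ∎

**Discussion.** Together with Theorem 3.2, these results give
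$$
\sup_{\varepsilon}\ \varepsilon^2m(\rho,\varepsilon)=e^{\Theta(\rho^2)},\qquad m\bigl(\rho,\tfrac1{20}\bigr)=\exp\bigl(\rho^{2+o(1)}\bigr).
$$
They also locate a threshold. If $\rho=O(\sqrt{\log d})$, every prompt can be distilled to inverse-polynomial accuracy with width polynomial in $d$. If $\rho\ge(\log d)^{1/2+\delta}$, some prompts need superpolynomial width at constant accuracy.

## 5 Discussion and Future Work

We have shown that the worst-case cost of turning a prompt into a shallow network is governed by the logit radius and the accuracy. In mean square it stays bounded as the prompt length and the dimension grow. It is nevertheless much larger than the cost of keeping a subset of the tokens, where $\sqrt d\,e^{O(\rho)}/\varepsilon$ tokens suffice [LAK26]. Giving up the softmax division raises the exponent from $\rho$ to $\rho^2$.

The results have three limits. The bounds are worst-case, and our constants are far too large to prescribe practical widths. The upper bound builds an adapter beside the attention sublayer, rather than editing an existing MLP in place. The lower bounds concern one hidden layer with a linear output, and do not cover patches spread over several layers, which can perform the division.

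Two finer questions remain. One is whether the $o(1)$ can be removed at constant accuracy. The other is the exact rate as $\varepsilon\to0$ for a single head of fixed radius, since Theorem 4.3 uses many heads.

## A Related Works

**Prompts as weight updates.** The closest works are [DMM+25], its extension to modern blocks [GMGD25], and the static patches of [MDM+25]. Their exact identities depend on the query. To our knowledge, this line gives neither an upper nor a lower bound on the width needed by a static patch. He et al. [HZM+22] viewed a prefix as an adapter with a softmax nonlinearity and compared it empirically with ReLU adapters. The quantity $m(\rho,\varepsilon)$ is the worst-case cost of that substitution.

**Compressing the cache.** Kernel feature maps [CLD+21] and coresets [LAK26] approximate the numerator and denominator of attention and keep the division. Practical methods match the two statistics in Lemma 2.1, using either a smaller cache [WRZP26] or trained networks [MKAC26]. Theorem 3.2 gives an approximation guarantee for the second approach.

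**Shallow approximation.** Passing from a Fourier representation to a finite network is due to Barron [Bar93], and fitting only the output weights of sampled features follows [RR08]. Barron's rule for analytic compositions requires the Fourier norm of the inner function to lie within a radius of convergence. This need not hold for $1/Z$ when $\rho$ is large. General deep-to-shallow conversions [VJOB22] give widths polynomial in $d$ at each fixed accuracy. Shifting contours to bound Fourier transforms is classical. The new ingredient here is the point-dependent contour with its nuclear-norm estimate.

**Lower-bound methods.** Separations between one and two hidden layers are known for other targets [ES16, SRV25, ZR26]. Lemma 4.1 combines the pattern matrix method [She11], in its form for balanced gadgets [LZ10], with smoothing by a polynomial kernel as in [NS64]. The gadget on $\mathbb Z_4$ appears in [GP14]. The univariate argument in Appendix G follows [BCWZ99].

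## B Proof of Lemma 3.1

Recall that $\|k_j\|\le\frac14$ and that $\omega$ is fixed. We suppress the argument $\xi$.

*Step 1: Construction.* Let $h$ minimize
$$
y\mapsto\tfrac12\|y-\omega\|^2-\tfrac12\log(1-y^\top\Sigma y)
$$
over the open convex set $\{y:y^\top\Sigma y<1\}$. The objective is strictly convex and tends to infinity at the boundary and at infinity. Its unique minimizer is characterized by
$$
h+\lambda\Sigma h=\omega. \tag{4}
$$
With $u=\Sigma h$, the Hessian at $h$ is $H=I+\lambda\Sigma+2\lambda^2uu^\top\succeq I$. The implicit function theorem shows that $h$ is smooth in $\xi$.

*Step 2: Claims (i) and (ii).* Equation (4) gives $h=(I+\lambda\Sigma)^{-1}\omega$, so $\|h\|\le\|\omega\|$. Since $\lambda q=\lambda-1$, taking the inner product of (4) with $h$ gives
$$
\|h\|^2+\lambda-1=\omega\cdot h=\omega^\top(I+\lambda\Sigma)^{-1}\omega\le\|\omega\|^2 .
$$
Both claims follow.

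*Step 3: The Jacobian.* Let $\bar k=\sum_jp_jk_j$, so that $\nabla p_j=p_j(k_j-\bar k)$. For a direction $e$, we have $(\partial_e\Sigma)h=Te$, where
$$
T=\sum_jp_j\,(k_j\cdot h)\,k_j(k_j-\bar k)^\top .
$$
Also $\partial_e\lambda=\lambda^2(2u^\top\partial_eh+h^\top Te)$. Differentiating (4) therefore gives
$$
Dh=-\lambda H^{-1}T-\lambda^2(H^{-1}u)(T^\top h)^\top. \tag{5}
$$

*Step 4: Claim (iii).* We have $\sum_jp_j(k_j\cdot h)^2=q<1$ and $\sum_jp_j\|k_j-\bar k\|^2\le\frac1{16}$. By Cauchy–Schwarz,
$$
\|T\|_*\le\tfrac14\sum_jp_j|k_j\cdot h|\,\|k_j-\bar k\|\le\tfrac1{16}.
$$
Next,
$$
\|T^\top h\|\le\sum_jp_j(k_j\cdot h)^2\|k_j-\bar k\|\le\tfrac12 .
$$
Finally, put $y=H^{-1}u$ and $s=u\cdot y$. Then $s=y^\top Hy\ge\|y\|^2+2\lambda^2s^2$, so $\|y\|^2\le s-2\lambda^2s^2\le1/(8\lambda^2)$. Substituting into (5),
$$
\|Dh\|_*\le\frac\lambda{16}+\frac{\lambda}{2\sqrt8}\le\frac\lambda4 .\qquad∎
$$

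## C Complete Proof of Theorem 3.2

Recall the representation (1) and the bounds (2). Put $A=8e^{8\rho^2}$.

*Step 1: Hat functions.* Let $\Lambda(s)=(1-|s|)_+=(s+1)_+-2s_++(s-1)_+$. Then
$$
\int\Lambda(s-b)e^{-\mathrm ib}db=\kappa e^{-\mathrm is},\qquad\kappa=2(1-\cos1)>\tfrac78 .
$$
Set $a(w,b)=\operatorname{Re}[c(w)e^{-\mathrm ib}]/\kappa$. Taking real parts in (1) gives
$$
f(x)=\mathbb E_{w\sim\nu}\int a(w,b)\,\Lambda(w\cdot x-b)\,db,\qquad\|a(w,b)\|\le A. \tag{6}
$$

*Step 2: Mean-square error.* Draw $b$ from the standard Cauchy law, independently of $w$. Then $\pi(1+b^2)a(w,b)\Lambda(w\cdot x-b)$ has mean $f(x)$. Since $\int\Lambda^2=\frac23$ and $\int s^2\Lambda(s)^2ds=\frac1{15}$, its second moment is at most
$$
\pi A^2\Bigl(\tfrac23\bigl(1+\mathbb E(w\cdot x)^2\bigr)+\tfrac1{15}\Bigr)\le48\rho^2A^2 .
$$
The average $g$ of $J$ independent copies has width $3J$ and satisfies $\mathbb E\|g-f\|_{\mathcal D}^2\le48\rho^2A^2/J$. Taking $J=\lceil48\rho^2A^2/\varepsilon^2\rceil$ proves (i).

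*Step 3: Truncation.* Put $U=1+4\rho\log(8A/\varepsilon)$, and let $f_U$ be (6) restricted to $|b|\le U$. Since $\int\Lambda=1$, (2) gives
$$
\|f(x)-f_U(x)\|\le A\,\mathbb P(|w\cdot x|>U-1)\le\varepsilon/2. \tag{7}
$$
Draw $w_l\sim\nu$ and $b_l$ uniform on $[-U,U]$, independently for $l=1,\dots,J$. Define
$$
g_J(x)=\frac1J\sum_{l=1}^Ja_l\,\Lambda(w_l\cdot x-b_l),\qquad a_l=2Ua(w_l,b_l). \tag{8}
$$
Then $\mathbb Eg_J=f_U$ and $\|a_l\|\le B:=2UA$.

*Step 4: Uniform error.* We use the vector-contraction inequality [Mau16]. It states that if real functions $\psi_l$ and vector functions $\chi_l$ on a countable set satisfy $|\psi_l(s)-\psi_l(s')|\le\|\chi_l(s)-\chi_l(s')\|$, then for independent random signs,
$$
\mathbb E\sup_s\sum_l\tau_l\psi_l(s)\le\sqrt2\;\mathbb E\sup_s\sum_{l,i}\tau_{li}\,\chi_l(s)_i .
$$
Let $s=(x,\theta)$ range over a countable dense set of pairs of unit vectors. The hypothesis holds for
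$$
\psi_l=(\theta\cdot a_l)\,\Lambda(w_l\cdot x-b_l),\qquad\chi_l=\sqrt2\,(\theta\cdot a_l,\;Bw_l\cdot x).
$$
Summing (2) over a basis gives $\mathbb E\|w\|^2\le21\rho^2d$. Symmetrization and contraction now yield
$$
\mathbb E\sup_{x\in\mathbb S}\|g_J-f_U\|\le\frac4J\Bigl(\mathbb E\Bigl\|\sum_l\tau_{l1}a_l\Bigr\|+B\,\mathbb E\Bigl\|\sum_l\tau_{l2}w_l\Bigr\|\Bigr)\le23B\rho\sqrt{d/J}.
$$
For $J=\lceil(46B\rho)^2d/\varepsilon^2\rceil$, this is at most $\varepsilon/2$. Together with (7), this proves (ii). ∎

## D Complete Proof of Theorem 3.3

Recall $U$ and $B$ from Appendix C, and take $J=\lceil12B^2/\varepsilon^2\rceil$.

*Step 1: The algorithm.* Draw $(w_l,b_l)$ as in (8), and put $\phi(x)=J^{-1/2}(\Lambda(w_l\cdot x-b_l))_{l\le J}$. Then $\|\phi(x)\|\le1$. For independent queries $x_1,\dots,x_J\sim\mathcal D$, set
$$
W_1=0,\qquad r_s=W_s\phi(x_s)-F(x_s),\qquad W_{s+1}=W_s-\tfrac12r_s\phi(x_s)^\top .
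$$
Return $g=\bar W\phi$, where $\bar W=\frac1J\sum_{s\le J}W_s$.

*Step 2: A comparator.* The network (8) equals $W^\star\phi$ for a matrix with $\|W^\star\|_F\le B$. By (7) and the variance of an average,
$$
\mathbb E\|W^\star\phi-F\|_{\mathcal D}^2\le B^2/J+\varepsilon^2/4 .
$$

*Step 3: Online least squares.* We use the potential argument of [CLW96]. With $r_s^\star=W^\star\phi(x_s)-F(x_s)$,
$$
\|W_{s+1}-W^\star\|_F^2-\|W_s-W^\star\|_F^2\le-r_s\cdot(r_s-r_s^\star)+\tfrac14\|r_s\|^2\le-\tfrac14\|r_s\|^2+\tfrac12\|r_s^\star\|^2 .
$$
Summing gives $\sum_s\|r_s\|^2\le4B^2+2\sum_s\|r^\star_s\|^2$. The query $x_s$ is independent of $(W_s,W^\star,\phi)$. Taking expectations and using convexity,
$$
\mathbb E\|g-F\|_{\mathcal D}^2\le\frac{4B^2}J+\frac{2B^2}J+\frac{\varepsilon^2}2\le\varepsilon^2 .\qquad∎
$$

## E Proof of Lemma 4.1

Recall that $d=8n$. Put $Q=\lceil1024n\rho^2/\gamma^2\rceil$.

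*Step 1: Smoothing barely changes $F$.* Let $K(x,\cdot)$ be the probability measure on $\mathbb S$ with density proportional to $(1+x\cdot y)^Q$. Write $Kg(x)=\int g(y)K(x,dy)$. Under $K(x,\cdot)$, the variable $\|x-y\|^2/4$ has the Beta law with parameters $\frac{d-1}2$ and $Q+\frac{d-1}2$. Hence $\mathbb E\|x-y\|^2\le2d/Q$. The gradient $\nabla F=\sum_jp_j(v_j-F)k_j$ has norm at most $\rho$, so
$$
|KF-F|\le\rho\sqrt{16n/Q}\le\gamma/8. \tag{9}
$$

*Step 2: Smoothed networks have low rank.* Let $g_0$ be a unit and let $V=\operatorname{span}(w,w')$. The map $x\mapsto\int_{\mathbb S}(1+x\cdot y)^Qg_0(y)\,dy$ is a polynomial of degree at most $Q$. It is invariant under orthogonal maps that fix $V$ pointwise, so it is a polynomial in $x_V$ and $\|x_{V^\perp}\|^2$.

On the sphere, $\|x_{V^\perp}\|^2=1-\|x_V\|^2$. Thus $Kg_0$ is a polynomial of degree at most $Q$ in $x_V$, which has at most two coordinates.

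Now $x(a,b)_V$ is a function of $a$ plus a function of $b$. Expanding in monomials of the first summand shows that the matrix $Kg_0(x(a,b))$ has rank at most $\binom{Q+2}2\le3Q^2$. Hence the $4^n\times4^n$ matrix $M(a,b)=Kg(x(a,b))$ has rank at most $3mQ^2$.

*Step 3: A witness of small operator norm.* Linear programming duality gives $\psi:\{0,1\}^n\to\mathbb R$ that is orthogonal to all polynomials of degree less than $r$ and satisfies $\sum|\psi|=1$ and $\sum\psi f\ge\gamma$. Put $\Psi(a,b)=2^n\psi(z(a,b))$.

From now on, $\mathbb E$ averages over uniform $(a,b)$. Since $z(a,b)$ is then uniform,
$$
\mathbb E|\Psi|=1,\qquad\mathbb E\bigl[\Psi\,F(x(a,b))\bigr]\ge\gamma .
$$
Let $S$ be the symmetric $4\times4$ matrix with entry $-1$ when the index sum lies in $\{2,3\}$ modulo $4$, and $+1$ otherwise. Let $O$ be the all-ones matrix. The rows of $S$ are $\pm(1,1,-1,-1)$ and $\pm(1,-1,-1,1)$. Therefore $\|S\|_{\rm op}=\sqrt8$ and $SO=OS=0$.

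The Fourier expansion of $\psi$ gives $\Psi=\sum_{|I|\ge r}c_IS_I$ with $|c_I|\le1$. Here $S_I$ is the tensor product with factor $S$ for $i\in I$ and factor $O$ otherwise. These matrices are symmetric, and $S_IS_{I'}=0$ for $I\ne I'$. Hence
$$
\|\Psi\|_{\rm op}\le4^n2^{-r/2}. \tag{10}
$$

*Step 4: The hard distribution.* To sample from $\mathcal D$, draw $(a,b)$ with density $(1+|\Psi|)/2$ relative to the uniform law, then draw a query from $K(x(a,b),\cdot)$.

Suppose $\|g-F\|_{\mathcal D}\le\gamma/4$, and let $\Delta(a,b)=K(g-F)(x(a,b))$. Jensen's inequality gives $\mathbb E[(1+|\Psi|)\Delta^2]\le\gamma^2/8$. By Cauchy–Schwarz and (9),
$$
\mathbb E[\Psi M]\ge\gamma-\gamma/8-\gamma/\sqrt8\ge\gamma/2 .
$$
Also $(\mathbb EM^2)^{1/2}\le1+\gamma/\sqrt8\le2$, so $\|M\|_F\le2\cdot4^n$. Using (10),
$$
\frac\gamma2\le16^{-n}\|\Psi\|_{\rm op}\sqrt{\operatorname{rank}M}\,\|M\|_F\le2^{1-r/2}\sqrt{3mQ^2}.
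$$
Thus $m\ge\gamma^22^r/(48Q^2)$, and $Q\le1025n\rho^2/\gamma^2$ gives the claim. ∎

## F Proof of Lemma 4.2

Recall that $\beta=(8+4t)/t^2$. Consider a literal $\ell$ on the variable $z_i$. Exactly eight values $(a',b')$ of $(a_i,b_i)$ make it true. For each, take the vector with entry $\sqrt{2n}\log(1+t)$ in the two coordinates encoding $a_i=a'$ and $b_i=b'$, and zeros elsewhere. This vector $k$ satisfies
$$
e^{k\cdot x(a,b)}=\bigl(1+t\mathbf 1[a_i=a']\bigr)\bigl(1+t\mathbf 1[b_i=b']\bigr).
$$
Each $a'$ and each $b'$ occurs twice among the eight pairs. The eight exponentials therefore sum to $8+4t+t^2\ell(z)=t^2(\beta+\ell(z))$.

For a term $T$, take as keys all $8^s$ sums of one such vector per literal, and give each the value $1$. The supports are disjoint, so each key has norm $2\sqrt{sn}\log(1+t)$. Their exponentials sum to $t^{2s}\prod_{\ell\in T}(\beta+\ell(z))$. Adding $L$ tokens with zero key and zero value gives $F=t^{2s}Y/(t^{2s}Y+L)$. ∎

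## G Complete Proof of Theorem 4.2

We use the Coppersmith–Rivlin theorem [CR92]. It provides absolute constants $c_1,c_2\ge1$ such that every polynomial $R$ of degree at most $r\le n$ satisfies
$$
\max_{[0,n]}|R|\le c_1e^{c_2r^2/n}\max_{j\in\{0,\dots,n\}}|R(j)| .
$$

*Step 1: The prompt.* Fix an integer $t$ so large that $\eta:=\sqrt{9+4t}/t$ satisfies $(p+6)(c_2+2)\eta\le\frac13$. Let $n=\lfloor\rho^2/(4\log^2(1+t))\rfloor$. Apply Lemma 4.2 with $s=1$, the terms $z_1,\dots,z_n$, and $L=n$. The head has $9n$ tokens and radius at most $\rho$. With $\theta=\eta^2n$, it encodes
$$
f(z)=1-\frac1{9+4t}\cdot\frac{\theta}{\theta+\sum_iz_i}.
$$

*Step 2: Polynomial approximation.* Let $r=\lfloor\eta n\rfloor$. Suppose a polynomial of degree less than $r$ is within $e_0$ of $f$ on the cube. Averaging over permutations gives a univariate $P$ of degree less than $r$ with
$$
\Bigl|P(j)-\frac\theta{\theta+j}\Bigr|\le(9+4t)e_0\qquad(j=0,\dots,n).
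$$
The polynomial $R(y)=1-(1+y/\theta)P(y)$ has degree at most $r$. It satisfies $R(-\theta)=1$ and $|R(j)|\le(1+\eta^{-2})(9+4t)e_0$.

Let $T_r$ be the Chebyshev polynomial of degree $r$. Its extremal property and the inequality $1+2\eta^2\le\cosh2\eta$ give
$$
1=|R(-\theta)|\le T_r(1+2\eta^2)\max_{[0,n]}|R|\le e^{2\eta r}\max_{[0,n]}|R| .
$$
With the Coppersmith–Rivlin bound, this yields
$$
e_0\ge\gamma:=\frac{e^{-(c_2+2)\eta^2n}}{c_1(1+\eta^{-2})(9+4t)} .
$$

*Step 3: The width.* Apply Lemma 4.1 with $\varepsilon=\gamma/4$. For a constant $c>0$ depending only on $p$, and for large $n$,
$$
\varepsilon^pm(\rho,\varepsilon)\ge\frac{c}{n^4}\,2^{\eta n}e^{-(p+6)(c_2+2)\eta^2n}\ge\frac c{n^4}\,e^{(\log2-1/3)\eta n}\ge e^{\eta n/3}.
$$
Since $n=\Omega_p(\rho^2)$, the theorem follows. ∎

## H Complete Proof of Theorem 4.3

Fix $\rho$ and let $n$ be large. Let $\mathcal D$ be uniform on the points $x=y/\sqrt n$ with $y\in\{\pm1\}^n$. Let $\mathcal C$ be the closure of the set of restrictions of scalar members of $\mathcal A_\rho$ to these points. It is convex and symmetric.

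*Step 1: Parities.* Let $\|k\|\le\rho$. A head with $N_+$ copies of $(k,1)$ and $N_-$ copies of $(-k,-1)$ computes $\tanh(k\cdot x+\frac12\log(N_+/N_-))$. Hence $\tanh(k\cdot x-b)\in\mathcal C$ for every real $b$.

For $I\subseteq[n]$, put $k_I=\rho\mathbf 1_I/\sqrt n$, and let $\omega=\pi n/(2\rho)$. Then
$$
\chi_I(y):=\prod_{i\in I}y_i=\cos\bigl(\omega\,k_I\cdot x-\pi|I|/2\bigr).
$$
The Fourier transform of $\operatorname{sech}^2$ at $\omega$ is $\mu=\pi\omega/\sinh(\pi\omega/2)$, so
$$
\mu\,\chi_I(y)=\int\operatorname{sech}^2(k_I\cdot x-b)\cos(\omega b-\pi|I|/2)\,db .
$$
Restricting the integral to $|b|\le L:=\rho+n^2$ changes it by at most $4e^{-2n^2}$. Integration by parts expresses the restricted integral as a signed mixture of the functions $\tanh(k_I\cdot x-b)$, of total mass at most $2+2L\omega$. It therefore lies in $(2+2L\omega)\,\mathcal C$.

*Step 2: All sign functions.* Put $\alpha_n=\mu2^{-n/2}/(2+2L\omega)$, so that
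$$
\log\frac1{\alpha_n}=n\Bigl(\frac{\log2}2+\frac{\pi^2}{4\rho}\Bigr)+O_\rho(\log n). \tag{11}
$$
The Fourier coefficients of any $f:\{\pm1\}^n\to\{\pm1\}$ have absolute sum at most $2^{n/2}$. So $\alpha_nf$ is uniformly within $4e^{-2n^2}$ of $\mathcal C$. For large $n$, it is therefore within $\alpha_n/4$ of a member of $\mathcal A_\rho$.

Let $m=m(\rho,\alpha_n/4)$. Some ReLU network of width $m$ is within $\alpha_n/2$ of $\alpha_nf$ in $\|\cdot\|_{\mathcal D}$. Its sign differs from $f$ on at most a quarter of the cube.

*Step 3: Counting.* A Hamming ball of relative radius $\frac14$ contains at most $2^{0.82\cdot2^n}$ sign functions. Networks of width $m$ must therefore realize at least $2^{0.18\cdot2^n}$ sign patterns.

By Sauer's lemma, $2^n$ linear forms in $P$ variables have at most $(2^n+1)^P$ patterns of positivity. The hidden layer thus has at most $(2^n+1)^{m(n+1)}$ activation patterns. Given an activation pattern, each output is a linear form in the $m(n+1)+1$ entries of $(a_0,a_lw_l,a_lb_l)$. The number of sign patterns is at most $(2^n+1)^{2m(n+1)+1}$, which forces $m\ge2^n/(Cn^2)$.

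Since $m(\rho,\cdot)$ is nonincreasing, (11) gives
$$
\liminf_{\varepsilon\to0}\frac{\log m(\rho,\varepsilon)}{\log(1/\varepsilon)}\ge\frac{\log2}{\frac{\log2}2+\frac{\pi^2}{4\rho}}\ge\frac{2\rho}{\rho+8}.\qquad∎
$$
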